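# On mixing inequalities: $n$ rounds and $O(n\log n)$ MIR cuts suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash and Günlük (2008) derived every $n$-term mixing inequality in $n$ rounds of mixed-integer rounding (MIR) cuts, or $n-1$ rounds for inequalities of type II. Their derivation uses a quadratic number of cuts. We prove that the same number of rounds suffices with only $O(n\log n)$ cuts in total. This holds for all right-hand sides, with an absolute constant.

The bound is optimal up to a constant factor. For an open dense set of right-hand sides, every MIR cutting-plane proof of the inequality has at least $n\ln n-O(n)$ cuts, however many rounds it uses.

## 1 Introduction

For numbers $0<b_1<\dots<b_n\le 1$, the *mixing set* is
$$S=\{s\in\mathbb R_+,\ z\in\mathbb Z^n:\ s+z_k\ge b_k\ \text{ for } k=1,\dots,n\}.$$
Günlük and Pochet [9] described its convex hull using the mixing inequalities of type I and type II,
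$$s+b_1z_1+\sum_{k=2}^n(b_k-b_{k-1})z_k\ \ge\ b_n,\tag{1}$$
$$s+(b_1+1-b_n)z_1+\sum_{k=2}^n(b_k-b_{k-1})z_k\ \ge\ b_n,\tag{2}$$
written for all subsets of the constraints.

Dash and Günlük [6] obtained these inequalities by repeated mixed-integer rounding. They proved that (1) has MIR rank at most $n$ and (2) has MIR rank at most $n-1$, and that $O(n^2)$ cuts are enough for the derivation. Dey [7] gave a lower bound of $\lceil\log_2(n+1)\rceil$ on the rank of $n$-row mixing inequalities. Bhardwaj and Narayanan [2, 3] recently bounded split rank and proof length for other classes of sets, namely pure integer sets and sets with a fixed number of integer variables. For the number of cuts needed to derive a mixing inequality, we know of no earlier subquadratic upper bound or superlinear lower bound.

Our main result is that the rank bounds of [6] can be met with a nearly linear number of cuts. The *length* of a proof is its number of cuts, and its *depth* is its number of rounds.

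**Theorem 1.1** *There is an absolute constant $c$ such that, for all $n$ and all $0<b_1<\dots<b_n\le1$, inequality (1) has an MIR proof of depth at most $n$ and length at most $c\,n\log(n+1)$. Inequality (2) has an MIR proof of depth at most $n-1$ with the same bound on its length.*

The order of this length cannot be lowered, even by allowing more rounds. Let $H_N=1+\frac12+\dots+\frac1N$.

**Theorem 1.2** *Let $N=n+1$ for inequality (1) and $N=n$ for inequality (2). For all $b$ in an open dense subset of $\{0<b_1<\dots<b_n<1\}$ of full measure, every MIR proof of the inequality has length at least $N(H_N-1)$.*

An open dense set contains rational points, so the worst-case length is $\Theta(n\log n)$ for rational data as well. We make no attempt to keep $c$ small.

The derivation in [6] adds one constraint at a time. We instead join inequalities that have already been derived for two large groups of constraints. Section 2 gives three ways of doing this, and Section 3 combines them to prove Theorem 1.1. There we borrow three standard devices: alphabetic trees [8], decomposition of a tree into heavy paths [11], and a randomly shifted dissection [1]. Theorem 1.2 is proved in Section 4.

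### 1.1 Preliminaries

A *split cut* [4] for a polyhedron is an inequality valid for its intersections with both $\{\pi z\le\pi_0\}$ and $\{\pi z\ge\pi_0+1\}$, where $\pi,\pi_0$ are integral. Split cuts and MIR inequalities are equivalent [10], and we work with the former. An *MIR proof* of an inequality is a sequence of split cuts, each derived from the original constraints and earlier cuts, which together with the original constraints imply that inequality. Original constraints have depth 0. The depth of a cut is one more than the largest depth of an inequality used to derive it. A proof of depth $d$ shows that the MIR rank is at most $d$. We write $\log$ for $\log_2$.

We put (1) and (2) in a common form. For (2), let $N=n$; our derivations of (2) will not use $s\ge0$. For (1), we may assume $b_n<1$, since otherwise (1) equals (2). Let $N=n+1$, $b_N=1$ and $z_N=1$. Then $s\ge0$ reads $s+z_N\ge b_N$, and (1) becomes (2) with $N$ terms.

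Extend $b$ to all integer indices by $b_{k+N}=b_k+1$. We view the $b_k$ as $N$ points on a circle of circumference one, and take sets of indices modulo $N$. An *arc* is a set of cyclically consecutive indices, and its *width* is the distance from its first point to its last. *Gap $k$* lies between indices $k-1$ and $k$ and has length $\delta_k=b_k-b_{k-1}$.

A *profile* is a nondecreasing real sequence $u$ with $u_{k+N}=u_k+1$. Its *increments* are $a_k(u)=u_k-u_{k-1}$. Define
$$y=s+z_1,\qquad \lambda_k=z_{k+1}-z_k\ \ (1\le k<N),\qquad \lambda_N=z_1+1-z_N .$$
Then $\lambda$ is integral, $\sum_k\lambda_k=1$, and, with $u\lambda=\sum_{k=1}^Nu_k\lambda_k$,
$$y-u\lambda\ =\ s+\sum_{k=1}^Na_k(u)z_k-u_N .\tag{3}$$
We identify $u$ with the inequality $y\ge u\lambda$. The mixing inequality is then the profile $b$. The constraint $s+z_i\ge b_i$ is the profile $f^i$ with $f^i_k=b_i$ for $i\le k<i+N$. We call the $f^i$ *rows*.

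A profile is *known* if it is implied by the rows and the cuts derived so far. It is *known at depth $d$* if only cuts of depth at most $d$ are needed. Taking convex combinations and subtracting nonnegative constants preserve both properties.

All our cuts come from one rule. Let $\pi$ be an integer sequence of period $N$ and let $\alpha,\beta\ge0$.
$$\text{If } u-\alpha\pi \text{ and } u-\beta(1-\pi) \text{ are known, then } u \text{ is a split cut.}\tag{4}$$
Indeed, the first premise gives $y\ge u\lambda$ when $\pi\lambda\le0$, and the second gives it when $\pi\lambda\ge1$. The sequence $u$ is automatically a profile, because for $\alpha+\beta>0$,
$$u-\tfrac{\alpha\beta}{\alpha+\beta}\ \text{ is a convex combination of the two premises.}\tag{5}$$

By an *instance* we mean any strictly increasing profile $b$ together with its rows. Cyclic renumbering changes nothing above. For a nonempty index set $Y$, let $1_Y$ be its indicator, and define the profile $u^Y$ by $u^Y_k=u_i$, where $i\le k$ is the largest index belonging to $Y$. Thus $b^Y$ is the mixing inequality of the rows in $Y$.

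If $\varphi\le b$ is a profile and $Y=\{k:a_k(\varphi)>0\}$, then $(\varphi_k)_{k\in Y}$ is an instance with $|Y|$ points, which we call the *subinstance* $\varphi$. Its sequences extend to all indices by repeating the last value. Its rows then become the known profiles $f^i-(b_i-\varphi_i)$. A derivation in the subinstance is therefore a derivation in the original instance.

**Lemma 1.3** *(a) A profile $h$ is implied by the rows if $h_k\le\sum_{i=k-N+1}^k a_i(h)b_i$ for some $k$. In particular, this holds if $h_k\le b_k-1$ for some $k$.*

*(b) Let $u\le b$ be known and let $0<\eta\le1$. If a profile $v$ satisfies $a(v)\ge(1-\eta)a(u)$, and $v_k\le u_k$ for some $k$, then $v-\eta$ is known at the same depth as $u$.*

**Proof.** (a) The convex combination $\sum_{i=k-N+1}^k a_i(h)f^i$ has the same increments as $h$, and its value at $k$ is the stated sum.

(b) The sequence $h=(v-\eta-(1-\eta)u)/\eta$ is a profile with $h_k\le u_k-1\le b_k-1$. Now use (a) and $v-\eta=(1-\eta)u+\eta h$. ■

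For bounded $N$ we use the derivation of Dash and Günlük, restated in this notation.

**Lemma 1.4 ([6])** *The profile $b$ can be derived with $\binom N2$ cuts at depth $N-1$.*

**Proof.** For $1\le i<j\le N+1$ let $T^{ij}=b^{\{i\}\cup[j,N]}$, so that $T^{i,N+1}=f^i$. For $j\le N$, let $\pi$ be $0$ on $[i,j-1]$ and $1$ on $[j,i+N-1]$. Set $p_k=(b_k-b_j)/(b_k-b_i)$ for $j\le k\le N$, and $p_{N+1}=1$. These numbers increase from 0 to 1, and
$$T^{ij}-(b_j-b_i)\pi=\sum_{k=j+1}^{N+1}(p_k-p_{k-1})T^{ik},\qquad T^{ij}-(b_i+1-b_N)(1-\pi)=T^{j,j+1}.$$
By (4) and downward induction on $j$, one cut gives $T^{ij}$ at depth $N-j+1$. Finally, $b=T^{1,2}$. ■

## 2 Joining two mixing inequalities

In each of the three constructions below, the indices are partitioned into nonempty sets $A$ and $B$. We derive $b-\alpha1_B$ and $b-\beta1_A$ for some $\alpha,\beta>0$. One more application of (4), with $\pi=1_B$, then gives $b$.

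We number the indices so that $1\in A$. For $j\in B\cap[1,N]$, we write $\pi^j$ for the indicator of $B\cap[j,N]$, extended periodically.

### 2.1 Arcs separated by a long gap

**Lemma 2.1** *Suppose that $w=b_N-b_1\le\frac12$ and $\delta_{m+1}\ge w^2$, where $1\le m<N$. If $b^{[1,m]}$ and $b^{[m+1,N]}$ are known at depths $m-1$ and $N-m-1$, then $N-1$ cuts make $b$ known at depth $N-1$.*

**Proof.** Let $A=[1,m]$ and $B=[m+1,N]$, and put
$$u^j=b^A+\sum_{i=m+2}^j\delta_i\pi^i\qquad(m+1\le j\le N).$$
Then $u^{m+1}=b^A$ and $u^N=b-\delta_{m+1}1_B$.

For $j\ge m+2$, consider $h=u^j-a_1(u^j)(1-\pi^j)$. This is a profile with $h_j=b_j-\delta_{m+1}$. Its increments are $\delta_i$ for $2\le i<j$, $i\ne m+1$, and all its other increments except the $j$th are zero. By Lemma 1.3(a), the rows imply $h$ provided that
$$\delta_{m+1}\ \ge\sum_{2\le i<j,\ i\ne m+1}\delta_i\,(b_j-b_i).\tag{6}$$
The right side is at most $w^2$, so (6) holds. Hence (4) gives $u^j$ from $u^{j-1}$ and $h$. We reach $u^N$ with $|B|-1$ cuts, at depth $N-2$.

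Now exchange the two arcs by renumbering cyclically. The left side of (6) becomes $1-w$. The right side is at most the total length of the gaps inside the two arcs, which is at most $w\le1-w$. So the other premise is reached with $|A|-1$ cuts, also at depth $N-2$. One more cut gives $b$. ■

Repeated halving already yields a case in which the upper bound is close to Theorem 1.2.

**Corollary 2.2** *If $b_N-b_1\le\frac12$ and every gap has length at least $(b_N-b_1)^2$, then $b$ can be derived with at most $N\lceil\log N\rceil$ cuts at depth $N-1$.*

### 2.2 An arc containing a tight cluster

Let $0<g\le1/(32N)$. Suppose that the indices are partitioned into nonempty arcs $Z$ and $O$, and that both gaps between these arcs have length at least $g$. Let $I\subseteq Z$ be an arc of width at most $g^8$.

A *tilt* is a profile $u\le b$ whose ratios $a_k(u)/\delta_k$ all lie in $[1-g,1+g]$, and have a common value on all gaps other than the two between $Z$ and $O$. For a tilt $u$, let $\bar u\le u$ be the profile obtained by moving the increments of the gaps inside $I$ to the gap that leads from $Z$ to $O$, while keeping the values on $O$.

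**Lemma 2.3** *If $u^Z$ and $\bar u$ are known at depth $d$ for every tilt $u$, then at most $3N$ cuts make $b$ known at depth $d+4$.*

**Proof.** Set
$$\beta=g^2,\qquad t=g^3/2,\qquad \eta=4g^7,\qquad \gamma=t/N,\qquad \theta=\eta/\gamma=8Ng^4 .$$
Then $\eta\le\theta\le t/2$. In passing from a tilt $u$ to $\bar u$, only one increment grows. It is at least $g/2$ and grows by at most $2g^8$. Lemma 1.3(b) therefore shows that
$$u-\eta\ \text{ is known at depth } d \text{ for every tilt } u.\tag{7}$$

Let $(A,B)$ be $(O,Z)$ or $(Z,O)$, numbered so that $A=[1,m]$ and $B=[m+1,N]$. Define an affine map $u\mapsto u^\sharp$ by
$$u^\sharp_k=\frac{u_k-\beta b_m}{1-\beta}\quad(1\le k\le N),\qquad u^\sharp_{k+N}=u^\sharp_k+1 .$$

*Claim. If $u$ and $u^\sharp-t$ are known, then one round of $|B|$ cuts makes $u+\sum_{j\in B}t_j\pi^j$ known for all $t_j\ge0$ with $\sum t_j\le t$.*

On $[1,N]$ we have $f^j=b_j-1+\pi^j$ for $j\in B$. Thus
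$$(1-\beta)(u^\sharp-t)+\beta f^j=u+\beta\pi^j-\beta+\beta(b_j-b_m)-(1-\beta)t .$$
Since $\beta(b_j-b_m)\ge2t$, the profile $u+t\pi^j-(\beta-t)(1-\pi^j)$ is known. Together with $u$, it gives $u+t\pi^j$ by (4). The claim follows by convexity.

We have to derive $v=b-\beta1_B$, which is a tilt. We check that $v^\sharp$ is a tilt as well. The inequality $v^\sharp\le b$ holds on $A$ because $b_k\le b_m$, and on $B$ because $b_k-b_m\le1$. The increments of $v^\sharp$ are $\delta_k/(1-\beta)$, except for $(\delta_{m+1}-\beta)/(1-\beta)$ at gap $m+1$, so the ratios are as required.

*Case 1: $A=O$.* We have $v=\bar v+\sum_j\delta_j\pi^j$, where $j$ ranges over the gaps inside $I$, and $\sum_j\delta_j\le g^8\le t$. Both $\bar v$ and $(\bar v)^\sharp=\overline{v^\sharp}$ are known. The claim gives $v$ at depth $d+1$.

*Case 2: $A=Z$.* Here $v=v^Z+\sum_{j\in B}a_j(v)\pi^j$. Write $a_j(v)=\gamma q_j+r_j$ with $q_j\in\mathbb Z_+$ and $0\le r_j<\gamma$, and set
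$$\pi=\sum_{j\in B}q_j\pi^j,\qquad x'=v-\gamma\pi=v^Z+\sum_{j\in B}r_j\pi^j,\qquad x=v-\eta\pi .$$
Both $v^Z$ and $(v^Z)^\sharp=(v^\sharp)^Z$ are known, and $\sum r_j\le t$. So the claim gives $x'$ at depth $d+1$. Next,
$$x-(\gamma-\eta)\pi=x',\qquad x-\eta(1-\pi)=v-\eta .$$
By (7) and (4), one cut gives $x$ at depth $d+2$.

The sequence $x'^\sharp=v^\sharp-\gamma\pi/(1-\beta)$ is at most $b$. It is a profile, since its increments at $j\in B$ are $r_j/(1-\beta)$ and its other increments are at least those of $v^\sharp$. Hence the rows imply $x'^\sharp-1$. As $x=(1-\theta)v+\theta x'$, we get
$$(1-\theta)(v^\sharp-\eta)+\theta(x'^\sharp-1)=x^\sharp-(1-\theta)\eta-\theta .$$
By (7) and $\eta+\theta\le t$, the profile $x^\sharp-t$ is known. Finally, $v=x+\sum_j\eta q_j\pi^j$, where $\sum_j\eta q_j=\theta\sum_j\gamma q_j\le\theta\le t$. The claim gives $v$ at depth $d+3$.

One more cut gives $b$. The total is $|Z|+2|O|+2\le3N$ cuts. ■

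### 2.3 Interleaved sets

We first need approximate derivations. They round at successively finer scales, in the spirit of the two-step MIR inequalities of [5]. For $\gamma=2^{-L}$ with $L\in\mathbb Z_+$, and real $\theta$, let
$$R_{\gamma,\theta}(u)=\theta+\gamma\lfloor(u-\theta)/\gamma\rfloor ,$$
where the floor is taken componentwise.

**Lemma 2.4** *For any profile $u\le b$, at most $NL$ cuts of depth at most $L$ make the following known: $R_{\gamma,\theta}(u)$ for every $\theta$, and $u-\gamma$.*

**Proof.** For $L=0$, the profile $R_{1,\theta}(u)\le b$ has a single nonzero increment per period, so it is a row minus a nonnegative constant. For $L\ge1$, let $\pi$ be the parity of $\lfloor(u-\theta)/\gamma\rfloor$, which has period $N$. Then
$$R_{\gamma,\theta}(u)-\gamma\pi=R_{2\gamma,\theta}(u),\qquad R_{\gamma,\theta}(u)-\gamma(1-\pi)=R_{2\gamma,\theta+\gamma}(u),$$
and (4) applies inductively.

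Only the $N$ cuts with $\theta\in\{u_1,\dots,u_N\}$ are needed at each scale. Any other $\theta$ can be increased until it is congruent to some $u_k$ modulo $\gamma$, and this only adds a nonnegative constant to the rounding. The average of $R_{\gamma,\theta}(u)$ over $\theta\in[0,\gamma)$ is $u-\gamma/2$, so $u-\gamma$ is known too. ■

**Lemma 2.5** *Let $A,B$ be any partition of the indices into nonempty sets such that every gap between an index of $A$ and an index of $B$ has length at least $g>0$. If $b^A$ and $b^B$ are known at depths $|A|-1$ and $|B|-1$, then $O(N\log(N/g))$ cuts make $b$ known at depth $\max\{N-1,\,O(\log(N/g))\}$.*

**Proof.** By symmetry it suffices to derive some $b-\alpha1_B$ from $b^A$ as follows. We may use Lemma 2.4 a bounded number of times with $L=O(\log(N/g))$, followed by $O(N)$ cuts in at most $\min\{2,|B|-1\}$ rounds.

Suppose first that $|B|\le2$. Let $\alpha=\min_{k\in B}(b_k-b^A_k)\ge g$ and $v=b-\alpha1_B$. Either $v=b^A$, or $v-b^A$ is a positive multiple of $1_{\{k\}}$ for some $k\in B$ with $k+1\in A$. In the latter case $v+g1_{\{k\}}\le b$ is a profile. Lemma 2.4 makes $v-g(1-1_{\{k\}})$ known, and one cut gives $v$.

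Now let $|B|\ge3$ and $v=b-(g/2)1_B$. We will use the following observation about sequences with $u_{k+N}=u_k+1$.

$(*)$ If $|u-v|\le g/4$, if $u\le b$ on $A$, and if $u$ is nondecreasing across gaps with both ends in $A$ or both ends in $B$, then $u$ is a profile and $u\le b$.

This holds because the other increments of $v$ are at least $g/2$. Choose a power of two $\Gamma\in(g/16,g/8]$, and put $\tau=\Gamma/(2N^2)$ and $\varepsilon=\tau/N$.

*Step 1: getting close to $v$.* Since $v-b^A$ vanishes on $A$, it equals $\sum_{j\in B}c_j\pi^j$ for some reals $c_j$. Here $c_j=\delta_j>0$ whenever $j-1\in B$. Let
$$\pi=\sum_{j\in B}\lfloor c_j/\varepsilon\rfloor\pi^j,\qquad x=b^A+\varepsilon\pi .$$
Then $|\varepsilon\pi|\le1$ and
$$v=x+\sum_{j\in B}e_j\pi^j\qquad\text{with } e_j\ge0,\quad \sum_j e_j\le\tau .\tag{8}$$
Put $\beta=\varepsilon g/8$. By $(*)$, both $x$ and $x+\beta\pi$ are profiles that are at most $b$. Lemma 2.4 makes $x+\beta\pi-\beta$ known. Together with $x-\varepsilon\pi=b^A$, it gives $x$ by one cut.

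*Step 2: removing the error.* Among the residues of $x_1,\dots,x_N$ modulo $\Gamma$, choose one, $\theta$, that is preceded by an open interval of length $\Gamma/N$ containing no residue. Then $R=R_{\Gamma,\theta}(x)$ satisfies
$$0\le x-R\le\Gamma(1-1/N).$$
If $a_k(R)=q\Gamma$ with $q\ge1$, it follows that $a_k(x)\ge(q-1+1/N)\Gamma\ge a_k(R)/N$. Hence $x'=(Nx-R)/(N-1)$ is a profile. Also $x'-\Gamma/N\le x\le b$, so Lemma 2.4 makes $x'-\Gamma/N-\tau$ known.

Next define $u$ on $[1,N]$ by
$$u_k=R_k\ \ (k\in A),\qquad u_k=R_k+\Gamma-(N-k)\varepsilon\ \ (k\in B).$$
By $(*)$, this extends to a profile $u\le b$. For $j\in B$,
$$R_{\Gamma,\,\theta-(N-j)\varepsilon}(u)=R+\Gamma\pi^j-(N-j)\varepsilon .$$
So a single use of Lemma 2.4 makes $R+\Gamma\pi^j-\tau$ known for all $j\in B$. Consequently
$$\tfrac1N\big(R+\Gamma\pi^j-\tau\big)+\big(1-\tfrac1N\big)\big(x'-\tfrac\Gamma N-\tau\big)=x+\tau\pi^j-\big(\tfrac\Gamma N-\tau\big)(1-\pi^j)$$
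is known. One round of $|B|$ cuts now gives all the profiles $x+\tau\pi^j$. By (8), $v$ is a convex combination of these and $x$. ■

## 3 Short MIR proofs of mixing inequalities

### 3.1 Instances of small width

We use the following result of Gilbert and Moore [8]. Given positive weights $x_1,\dots,x_r$ with sum $W$, there is a binary tree with leaves $1,\dots,r$ in this order in which leaf $i$ has depth at most $2+\log(W/x_i)$. If each node is given the total weight of the leaves below it, the weights of the internal nodes therefore sum to at most
$$\sum_i x_i\big(2+\log(W/x_i)\big).\tag{9}$$

**Theorem 3.1** *If $b_N-b_1\le N^{-3}$, then $b$ can be derived with $O(N\log N)$ cuts at depth $N-1$.*

**Proof.** By Lemma 1.4 we may assume $N\ge100$.

*The cluster tree.* We build a tree of intervals with root $[1,N]$. Let $K$ be a node with at least two indices, and let $w(K)$ be its width. Its children are obtained by cutting it at all gaps of length at least $5w(K)^2$. There is such a gap, since $w(K)/N\ge5w(K)^2$. The tree has two properties.

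1. A child of $K$ has width at most $5Nw(K)^2\le w(K)^{3/2}$.
2. A gap inside $[1,N]$ that is *adjacent* to a node $K$, meaning that exactly one of its ends is in $K$, has length at least $5w(K)^2$. This is because it was cut at an ancestor of $K$.

*Families of profiles.* Lemma 2.3 needs tilted inequalities, so we derive small families of profiles together. A *piece* is a triple $(K,H,F)$. Here $K\supseteq H$ are nonempty subintervals of $[1,N]$, and $F$ is a set of at most four gaps inside $K$ but not inside $H$. The *size* of the piece is $\mu=|K|-|H|+1$. Its *family* consists of all profiles $\varphi\le b$ such that:

- $a_k(\varphi)=0$ if $k\notin K$ or gap $k$ is inside $H$;
- $a_k(\varphi)=\rho_k\delta_k$ for the other gaps inside $K$, where $|\rho_k-1|\le(N-\mu)/(2N)$;
- these ratios $\rho_k$ have a common value outside $F$.

All ratios lie in $[\frac12,\frac32]$. The remaining increment, at the first index of $K$, exceeds $\frac12$.

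A member of the family depends affinely on at most six parameters: five ratios and its value at the first index of $K$. The gaps inside $K$ form a bounded number of runs, along each of which $\varphi-b$ is monotone. So $\varphi\le b$ need only be imposed at a bounded number of indices. The parameters thus range over a pointed polyhedron with a bounded number of constraints, whose only recession direction subtracts a constant from $\varphi$. This polyhedron has a bounded number of vertices. Hence *a whole family is known once $O(1)$ suitable members are known*.

The *family of a node* $K$ is the family for which $H$ is a single index and $F=\emptyset$. We prove the following statement by induction on $|K|$, for a sufficiently large absolute constant $c_0$. For the root, it gives the theorem.

> The family of $K$ can be made known at depth $|K|-1$ with at most $c_0|K|\log|K|$ cuts.

For $|K|=1$ the family is implied by a row. Otherwise, follow the path from $K$ down to a median index of $K$. A child of a path node that is not itself on the path is a *side node*. The side nodes $C$ are disjoint and satisfy $|C|\le|K|/2$. First make all their families known, by induction. It remains to finish with $O(\Phi)$ cuts, with a constant independent of $c_0$, where
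$$\Phi=\sum_C|C|\log(|K|/|C|)\ \ge\ \sum_C|C| .$$
This suffices because $\sum_C|C|\log|C|+\Phi\le|K|\log|K|$.

Select path nodes $K=K_0\supset K_1\supset\dots\supset K_J$, with $K_J$ the last node. If the path has at most 13 edges, take $J=1$. Otherwise take consecutive selected nodes 7 to 13 edges apart. For $p<q$, let $P(p,q)$ be the piece $(K_p,K_q,F)$, where $F$ consists of the gaps inside $K_p$ that are adjacent to $K_{q-1}$ or $K_q$. The family of $P(0,J)$ contains the family of $K$.

Let $\varphi$ belong to the family of $P(p,q)$, and let $\mu$ be the size of this piece. The subinstance $\varphi$ has an index set $X$ of size $\mu$, consisting of $K_p\setminus K_q$ and the first index of $K_q$. We show how to derive $\varphi$ at depth $\mu-1$.

*Case 1: $q-p\le2$.* The profile $\varphi^{K_q\cap X}$ is implied by a row. For each side node $C\subseteq K_p\setminus K_q$, the profile $\varphi^C$ belongs to the family of $C$, since $|C|<\mu$ and no gap of $F$ is inside $C$.

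Move up the path from $K_q$ to $K_p$. At each of the at most 26 nodes $M$ that we reach, join the profiles of its children to obtain $\varphi^{M\cap X}$. Measured in $\varphi$, the width of $M$ is at most $\frac32w(M)$, and the gaps between its children are at least $\frac52w(M)^2$. So Lemma 2.1 can join any two neighboring runs of children, and it keeps the depth below the number of indices joined.

Order the joins by a tree satisfying (9), weighting each child by its number of indices in $X$. The child on the path contributes at most $3\mu$ to (9). Also $\mu=1+\sum_{C\subseteq K_p\setminus K_q}|C|$. The number of cuts needed for $\varphi$, and hence for the whole family, is therefore
$$O\Big(\sum_{C\subseteq K_p\setminus K_q}|C|\log(|K|/|C|)\Big).\tag{10}$$

*Case 2: $q-p\ge3$.* Let $p<r\le q-2$, and suppose that the families of $P(p,r+1)$ and $P(r,q)$ are known, each at depth less than its size. Every set $K_l\setminus K_{l+1}$ has at least seven indices, so both sizes are at most $\mu-7$.

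We apply Lemma 2.3 to the subinstance $\varphi$, with
$$Z=K_r\cap X,\qquad O=X\setminus Z,\qquad I=K_{r+1}\cap X,\qquad g=w(K_r)^2\le N^{-6}.$$
Each gap between $Z$ and $O$ either corresponds to a gap inside $K_p$ adjacent to $K_r$, or is the gap at the first index of $K_p$. By property 2, its length in $\varphi$ is at least $g$ in the first case, and it exceeds $\frac12$ in the second. By property 1 and $(3/2)^7>17$, the width of $I$ in $\varphi$ is at most $\frac32w(K_r)^{17}\le g^8$.

Let $u$ be a tilt of $\varphi$. Passing from $\varphi$ to $u$ changes each ratio $\rho_k$ by at most $\frac32g$. Passing on to $\bar u$ makes the increments inside $K_{r+1}$ zero, and raises at most one ratio, by at most $g^7$. On gaps that retain a ratio, the total change is less than $1/(2N)$, so it fits within the wider range allowed for a smaller piece. Moreover:

- All increments inside $K_r$ are multiplied by the same factor in $u$. Hence $u^Z$ is in the family of $P(r,q)$.
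- Since $K_{q-1}\subseteq K_{r+1}$, every gap of $F$ is inside or adjacent to $K_{r+1}$. So the ratios of $\bar u$ outside $K_{r+1}$ agree, except at gaps adjacent to $K_r$ or $K_{r+1}$. Hence $\bar u$ is in the family of $P(p,r+1)$.

Lemma 2.3 now gives $\varphi$ with at most $3\mu$ cuts, at depth $(\mu-8)+4<\mu$. The two smaller families are derived only once and serve every $\varphi$. The whole family of $P(p,q)$ thus costs $O(\mu)$ further cuts.

*Counting.* If $J\le2$, Case 1 finishes the induction. Otherwise let $n_l=|K_l\setminus K_{l+1}|$. Derive the families of $P(l,l+2)$ for $0\le l\le J-2$ by Case 1. Each side node occurs in at most two of the sums (10), so this takes $O(\Phi)$ cuts.

Take these pieces as the leaves of a tree satisfying (9), with weights $n_l+n_{l+1}$. The node with leaves $p,\dots,q-2$ represents $P(p,q)$. Its children have the form required in Case 2, and its size is at most twice its weight. The total weight is at most $2|K|$. So the internal nodes cost
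$$O\Big(\sum_l n_l\big(3+\log(|K|/n_l)\big)\Big)$$
cuts. Each $n_l$ is the sum of the sizes $|C|\le n_l$ of the side nodes in $K_l\setminus K_{l+1}$. This expression is therefore $O(\Phi)$, and the induction is complete. ■

### 3.2 Arbitrary instances

In general we select a constant fraction of the points that can be handled by Theorem 3.1 and Lemma 2.1, and recurse on the rest.

**Proof of Theorem 1.1.** We show that every instance with $N$ points can be derived with $O(N\log N)$ cuts at depth $N-1$. By Lemma 1.4, we may assume that $N$ exceeds a suitable constant.

Cut the circle at all gaps of length at least $N^{-5}$, and call the resulting arcs *blocks*. Each block has width less than $N^{-4}$.

Let $\ell=\lceil3\log N\rceil$. For each dyadic subinterval of $[0,\frac14]$ of length $2^{-i}$, where $2\le i<\ell$, delete the open interval of length $4^{-i}$ centered at its midpoint. The remaining set $E\subseteq[0,\frac14]$ has at most $2^{\ell-2}\le N^3/2$ components, and its measure is at least
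$$\tfrac14-\sum_{i\ge2}2^{i-2}4^{-i}=\tfrac18 .$$
Rotate $E$ around the circle by a uniformly random amount. A given block lies in a single component with probability at least $\frac18-\frac1{2N}\ge\frac1{10}$. Fix a rotation for which the union $A$ of such blocks has at least $N/10$ indices.

For each rotated dyadic interval of length $2^{-\ell}$, derive the mixing inequality of the points of $A$ in it, using Theorem 3.1. This takes $O(N\log N)$ cuts in total.

Then work upwards through the dyadic intervals. In an interval of length $2^{-i}$, the points of $A$ in the two halves are at distance at least $4^{-i}$. If both halves contain such points, Lemma 2.1 joins them. Each of the $O(\log N)$ levels takes at most $N$ cuts. So $b^A$ becomes known at depth $|A|-1$ after $O(N\log N)$ cuts.

If the complement $B$ of $A$ is nonempty, derive $b^B$ recursively and apply Lemma 2.5 with $g=N^{-5}$. For large $N$ the resulting depth is at most $N-1$. The worst-case number of cuts satisfies
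$$T(N)\le\max_{M\le0.9N}T(M)+O(N\log N),$$
and therefore $T(N)=O(N\log N)$. ■

Mixing inequalities for a general mixed-integer set are defined in [6] by substituting affine expressions for $s$ and $z$. The expressions for $z$ are integral combinations of the integer variables plus integer constants, and the constraints of $S$ follow from the linear relaxation. This substitution turns split cuts into split cuts, which gives the following consequence.

**Corollary 3.2** *A $t$-term mixing inequality for a mixed-integer set has an MIR proof of length $O(t\log(t+1))$ and depth at most $t$, or at most $t-1$ for type II. A cutting-plane proof consisting of mixing inequalities with $t_1,\dots,t_L$ terms can be replaced by an MIR proof of length $O(\sum_it_i\log(t_i+1))$.*

The corresponding bound in [6] is $O(\sum_it_i^2)$.

## 4 A lower bound on the length of MIR proofs

We first check that rule (4) covers all MIR proofs.

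**Lemma 4.1** *If (1) or (2) has an MIR proof of length $L$, then $b$ can be derived from the rows by at most $L$ applications of (4). All cuts are profiles $u\le b$, and every known profile is a convex combination of rows and earlier cuts minus a nonnegative constant.*

**Proof.** For (1) with $b_n<1$, the map $(s,z)\mapsto(y,\lambda)$ is an affine bijection onto $\{\sum_k\lambda_k=1\}$ that preserves integrality in both directions.

For (2), we first remove $s\ge0$. Adding $d=(1,-1,\dots,-1)$ maps $S$ into itself, so the slack of any valid inequality is nondecreasing along $d$. Call the inequality *balanced* if its slack is constant along $d$. The rows and (2) are balanced.

If $x$ satisfies the balanced inequalities available at some stage, then $x+rd$ satisfies all available inequalities for large $r$. Hence a balanced consequence of the available inequalities follows from the balanced ones alone. A balanced split cut whose disjunction is invariant along $d$ is likewise a split cut for the balanced inequalities. If the disjunction is not invariant, then $x+rd$ satisfies it for large $r$, and the cut is implied by the balanced inequalities. We can thus discard all unbalanced inequalities and all disjunctions that are not invariant. What remains is a proof in the variables $(y,\lambda)$.

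In these variables, every integral $\lambda$ with sum one is feasible for large $y$. So a nontrivial valid inequality can be written $y\ge u\lambda$. The direction that increases $z_k$ preserves the rows, so (3) shows that $u$ is a profile. The feasible point with $y=b_k$ and $\lambda$ the $k$th unit vector shows that $u_k\le b_k$.

Since $\sum_k\lambda_k=1$, a disjunction can be written as $\pi\lambda\le0\vee\pi\lambda\ge1$. If $\pi$ is constant, the cut is redundant. Otherwise both sides meet the current polyhedron, and Farkas' lemma on each side gives the two premises of (4). It also gives the stated description of the known profiles. ■

The idea of the lower bound is that each index must be touched by $N-1$ cuts, while the first few of these cuts can touch only a few indices each.

**Proof of Theorem 1.2.** We may assume $N\ge2$. Suppose first that $\delta_1,\dots,\delta_N$ are linearly independent over $\mathbb Q$, and take a derivation with $L$ cuts as in Lemma 4.1. Say that a profile $u$ is *tight at $i$* if $u_i=b_i$, and let $Z(u)$ be the set of such indices.

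Fix $i$. We claim that every row or cut $u$ that is tight at $i$ satisfies
$$u-f^i\in\operatorname{span}\{\pi-\pi_i\},\tag{11}$$
where $\pi$ ranges over the disjunctions of the cuts tight at $i$, up to and including $u$.

The only row tight at $i$ is $f^i$. Let $u$ be a cut tight at $i$, and suppose that its disjunction has $\pi_i\le0$. Write $u=u'+\alpha\pi-\kappa$, where $u'\le b$ is a convex combination of rows and earlier cuts, and $\kappa\ge0$. Evaluating at $i$ gives $\kappa=0$, $\alpha\pi_i=0$ and $u'_i=b_i$. Thus every profile with positive weight in $u'$ is tight at $i$, and $u=u'+\alpha(\pi-\pi_i)$. If $\pi_i\ge1$, the other premise similarly gives $u=u'-\beta(\pi-\pi_i)$. This proves (11) by induction.

Let $u$ be the $j$th cut that is tight at $i$. By (11), the numbers
$$b_k-b_i\qquad(k\in Z(u),\ i<k<i+N)$$
are integer combinations of $j$ real numbers. They are sums of gaps over distinct nested arcs, so they are linearly independent over $\mathbb Q$. Hence
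$$|Z(u)|\le j+1 .\tag{12}$$

At the end $b$ is known. All rows and cuts are at most $b$, so some cut equals $b$ and is tight everywhere. By (12), each index therefore has at least $N-1$ tight cuts. Distribute one unit for each cut $u$ equally among the indices of $Z(u)$. Using (12) again,
$$L\ \ge\ \sum_{i=1}^N\ \sum_{\text{cuts } u \text{ tight at } i}\frac1{|Z(u)|}\ \ge\ N\sum_{j=1}^{N-1}\frac1{j+1}\ =\ N(H_N-1).$$

So the data admitting a shorter proof lie in a countable union of hyperplanes. To finish, we show that for fixed $L$, the data admitting a proof of length at most $L$ form a closed subset of $\{0<b_1<\dots<b_n<1\}$.

Let $b^\nu\to b$ be such data, and delete redundant cuts from their proofs. Every remaining cut $u$ has a nonconstant $\pi$ and $\alpha,\beta>0$. By Lemma 1.3(a) it satisfies $b^\nu-1\le u\le b^\nu$. Passing to a subsequence, we may assume that the proofs have equal length and that the cuts in each position converge. A limit of known profiles is then implied by the limits of the corresponding rows and cuts.

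Consider one position. The premises are profiles and $\pi$ is nonconstant, so $\alpha,\beta\le1$. The premises are at most $b^\nu$, so $\alpha\pi\ge-1$ and $\beta(1-\pi)\ge-1$. If $\min\{\alpha,\beta\}\to0$ along a subsequence, then (5) shows that the limiting cut is redundant. Otherwise $\pi$ is bounded. Along a subsequence it is then fixed and $\alpha,\beta$ converge, so the limiting cut is an application of (4). Thus $b$ has a proof of length at most $L$. ■

Some restriction on $b$ is necessary in Theorem 1.2. If $N$ is a power of two and all gaps equal $1/N$, then $b=R_{1/N,\,b_1}(b)$. In that case the recursion in the proof of Lemma 2.4 derives $b$ with only $N-1$ cuts.
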